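\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\tW}{\widetilde W}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{\textbf{Order One Half Is Sharp for the Deep BSDE Price\\ of Homogeneous Payoffs under Two Interest Rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Deep Backward Stochastic Differential Equation (BSDE) method is often used to compute one number, the value $u(0,\xi)$ of a semilinear parabolic equation. For Lipschitz generators, the known bound on its error is $O(h^{1/2})$ in the time step $h$. Experiments often show order one or more.

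We prove that the exponent $1/2$ cannot be improved. The example is the standard pricing equation with different borrowing and lending rates, with any Lipschitz payoff that is homogeneous of degree one and has nonzero initial gamma. Exchange and best-of options qualify. If the expected loss is within $o(h)$ of its infimum, then the computed price exceeds the true price by an amount of exact order $h^{1/2}$. For controls that depend only on the current asset prices, we prove this with an explicit constant when the drift lies in an explicit interval. For controls that may also use the current portfolio value or the whole past, we prove it for every drift. On the same problems and the same uniform grid, the backward scheme of Bouchard, Touzi and Zhang has error $O(h)$.
\end{abstract}

\section{Introduction}

Option pricing with a lending rate $R^l$ and a higher borrowing rate $R^b$ \cite{Bergman} is a standard test for solvers of high-dimensional semilinear partial differential equations (PDEs). For $d$ independent assets the price satisfies
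\begin{equation}\label{pde}
\left\{\begin{aligned}
&\partial_tu+\frac{\sigma^2}{2}\sum_{i=1}^dx_i^2\partial_{ii}u+\mu\,x\cdot\nabla u+f(u,\sigma\,x\odot\nabla u)=0,\qquad u(T,\cdot)=g,\\
&f(y,z)=-R^ly-\frac{\mu-R^l}{\sigma}\,\one\cdot z+(R^b-R^l)\Big(\frac{\one\cdot z}{\sigma}-y\Big)^+,
\end{aligned}\right.
\end{equation}
where $\one=(1,\dots,1)$ and $\odot$ is the coordinatewise product. The Deep BSDE method of E, Han and Jentzen \cite{EHJ} approximates $u(0,\xi)$ by the initial value $\theta_{u_0}$ of a simulated portfolio. This value and the trading strategy are trained together to match the payoff in mean square.

Han and Long \cite{HL} proved that, for Lipschitz data and sufficiently expressive and well trained networks, the error is $O(h^{1/2})$. An earlier a posteriori estimate is in \cite{BS}. Later work treats more strongly coupled systems \cite{NHO,BF} without raising the order. Zheng, Yue, Xia and Li \cite{ZYXL} specialize the Han--Long bound to $\theta_{u_0}$ in their estimate (17), and use the XNet architecture to reduce the network error until a rate in $h$ can be measured. They report orders near $1.6$ for an Allen--Cahn equation and, with their widest network, between $0.48$ and $1.20$ for \eqref{pde}. This raises the question of whether the exponent $1/2$ in their estimate is an artifact of the proof.

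There are good reasons to expect so. Discrete hedging errors have size $h^{1/2}$ \cite{BKL,GT,HM}, so the pathwise estimates are sharp. But these errors are centered to leading order, and they give no lower bound for $\theta_{u_0}$. For backward schemes with smooth data, the initial value does converge with order one \cite{GL}. We know of no earlier lower bound of order $h^{1/2}$ for the value computed by the Deep BSDE method.

\paragraph{Main contributions.}
We obtain such a bound for \eqref{pde}. The payoff is Lipschitz and homogeneous of degree one, with $D^2u(0,\xi)\ne0$. The grid is uniform, and the expected loss is minimized up to $o(h)$. The exact hedge of such a payoff holds no cash, as in Margrabe's formula \cite{Margrabe}. A forward scheme, however, carries its hedging error along. It lends a surplus at $R^l$ and borrows a deficit at $R^b$, so a centered error has a cost that is not centered. The main work is to show that training does not remove this cost.

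\begin{enumerate}
\item \textbf{An explicit bias for networks of the current state.} If $R^l<\mu+\sigma^2/d<R^b$, then $\theta_{u_0}-u(0,\xi)\ge(\kappa-o(1))h^{1/2}$, with $\kappa>0$ given by a formula (Theorem~\ref{thM}). Thus the order in \cite[(17)]{ZYXL} is optimal.
\item \textbf{More inputs do not help.} If the loss is minimized over all adapted controls, the bias is positive and of exact order $h^{1/2}$ for every $\mu$ (Theorem~\ref{thA}).
\item \textbf{A separation from the backward scheme.} The Bouchard--Touzi--Zhang (BTZ) scheme \cite{BT,Zhang} has error $O(h)$ on all these problems (Proposition~\ref{btz}).
\end{enumerate}

Two classical ideas enter the proofs. One is the use of auxiliary interest rates in $[R^l,R^b]$ \cite{CK,EPQ}. The other comes from mean-variance hedging, where the optimal initial capital is found from a pricing density that is itself the value of a portfolio \cite{Schweizer}.

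\paragraph{Outline of the article.}
Section~\ref{s2} describes the equation and the method. Section~\ref{s3} proves the two lower bounds from a sequence of lemmas, whose longer proofs are in the appendices. Section~\ref{s4} evaluates the bound in a $100$-dimensional market, and Section~\ref{s5} concludes.

\section{Deep BSDE Method for the Pricing Equation}\label{s2}

\subsection{The Forward Backward System and Its Solution}

Let $W$ be a $d$-dimensional Brownian motion with natural filtration $(\mathcal F_t)$. Put $\mathcal E_t=\exp(\sigma W_t-\frac12\sigma^2t\one)$, with the exponential taken coordinatewise. Define
\[
u(t,x)=\E\,g(x\odot\mathcal E_{T-t}),\qquad \Gamma_{ij}=\xi_i\xi_j\,\partial_{ij}u(0,\xi).
\]

\begin{assumption}\label{ass}
\

H$_1$. $d\ge2$, $T>0$, $\sigma>0$, $\mu\in\R$, $R^l<R^b$ and $\xi\in(0,\infty)^d$.

H$_2$. The payoff $g:\R^d\to\R$ is Lipschitz, and $g(sx)=sg(x)$ for all $s>0$.

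H$_3$. $\Gamma\ne0$.
\end{assumption}

Assumption~\ref{ass} is in force throughout. Given H$_1$ and H$_2$, condition H$_3$ holds whenever $g$ is convex and not linear on $(0,\infty)^d$. Indeed, $\Gamma_{ii}$ is then the integral of $x_i^2$ times a positive lognormal density against the nonnegative measure $\partial_{ii}g$, and these measures do not all vanish. Examples are $(x_1-x_2)^+$ and $\max_ix_i$.

The \emph{cash position} of a pair $(y,z)$ is $c=y-\one\cdot z/\sigma$. In terms of it,
\begin{equation}\label{gen}
-f(y,z)=\mu(y-c)+\rho(c),\qquad \rho(c)=\min(R^lc,R^bc).
\end{equation}
The function $u$ is smooth on $[0,T)\times(0,\infty)^d$. It satisfies $\partial_tu+\frac{\sigma^2}2\sum_ix_i^2\partial_{ii}u=0$ and, by homogeneity, $x\cdot\nabla u=u$. Hence its cash position is zero and it solves \eqref{pde}. With $\mathcal X_t=e^{\mu t}\xi\odot\mathcal E_t$, the processes $\mathcal Y_t=u(t,\mathcal X_t)$ and $\mathcal Z_t=\sigma\mathcal X_t\odot\nabla u(t,\mathcal X_t)$ form the unique solution of the Lipschitz BSDE
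\[
\mathcal Y_t=g(\mathcal X_T)+\int_t^Tf(\mathcal Y_s,\mathcal Z_s)\,ds-\int_t^T\mathcal Z_s\cdot dW_s .
\]

\subsection{The Scheme and the Control Classes}

Let $h=T/N$, $t_n=nh$, $\Delta W_n=W_{t_{n+1}}-W_{t_n}$ and $\E_n=\E[\,\cdot\mid\mathcal F_{t_n}]$. A control $\theta=(\theta_{u_0},Z_0,\dots,Z_{N-1})$ generates
\begin{equation}\label{scheme}
\left\{\begin{aligned}
X_0&=\xi,& X_{n+1}&=X_n\odot\big((1+\mu h)\one+\sigma\Delta W_n\big),\\
Y_0&=\theta_{u_0},& Y_{n+1}&=Y_n-hf(Y_n,Z_n)+Z_n\cdot\Delta W_n .
\end{aligned}\right.
\end{equation}
Its loss is $F(\theta)=\E|Y_N-g(X_N)|^2$, and its cash position is $c_n=Y_n-\one\cdot Z_n/\sigma$. We consider two classes of controls.
\begin{itemize}
\item $\mathcal A_N$ consists of all controls with $\theta_{u_0}\in\R$ and $Z_n\in L^2(\mathcal F_{t_n};\R^d)$.
\item $\mathcal M_N\subset\mathcal A_N$ consists of those for which each $Z_n$ is a Borel function of $X_n$.
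\end{itemize}

\begin{definition}
Let $\mathcal C_N$ be $\mathcal M_N$ or $\mathcal A_N$. A sequence $\theta^N\in\mathcal C_N$ is \emph{asymptotically optimal in $\mathcal C_N$} if
\[
\eta_N:=F(\theta^N)-\inf_{\mathcal C_N}F=o(h).
\]
\end{definition}

All limits are taken as $N\to\infty$ with the data fixed, and $N$ is always large. Constants $C$ may depend on the data, but not on $N$. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$ and $|\cdot|$ for the Euclidean or Frobenius norm. Sums over $n$ run from $0$ to $N-1$. We often omit the superscript $N$.

\subsection{Network Architectures}

In \cite{EHJ,ZYXL} one takes $Z_n=\sigma X_n\odot\phi_n(X_n)$ with a network $\phi_n$. Shallow networks with a bounded nonconstant activation are dense in $L^2$ of every finite measure \cite{Hornik}. This applies to XNet, whose units include $1/(1+(w\cdot x+w_0)^2)$. Since $F$ is continuous in $L^2$, its infimum over XNets of unrestricted width is $\inf_{\mathcal M_N}F$. Asymptotic optimality therefore describes the regime in which the network, sampling and optimization errors are negligible beside the time discretization error.

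Han and Long \cite{HL} also allow $Z_n=\phi_n(X_n,Y_n)$. The infimum over such Borel controls is $\inf_{\mathcal A_N}F$, by dynamic programming for the controlled Markov chain $(X_n,Y_n)$. Indeed, its value functions are upper semicontinuous with at most quadratic growth. Each minimization can thus be restricted to $z\in\mathbb Q^d$, which gives nearly optimal Borel selections. A finite loss forces these to be square integrable, by backward induction in \eqref{scheme}. Our result for $\mathcal A_N$ therefore covers this variant.

\section{Sharpness of the Convergence Order}\label{s3}

We use one result from the convergence theory. It is the decoupled case of \cite[Theorem~2]{HL}, with unrestricted function classes.

\begin{lemma}[Size of the optimal loss; Theorem~2 in \cite{HL}]\label{HL}
For the scheme \eqref{scheme} with any Lipschitz generator and any Lipschitz payoff, $\inf_{\mathcal M_N}F\le Ch$.
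\end{lemma}

\subsection{A Reference Process and the Backward Scheme}

Define $U_n=(1+\mu h)^{n-N}\E_ng(X_N)$ and $\zeta_n=h^{-1}\E_n[U_{n+1}\Delta W_n]$. Then
\begin{equation}\label{U}
U_{n+1}=(1+\mu h)U_n+\zeta_n\cdot\Delta W_n+\varepsilon_n,\qquad \E_n\varepsilon_n=0,\quad \E_n[\varepsilon_n\Delta W_n]=0 .
\end{equation}
Put $c_n^U=U_n-\one\cdot\zeta_n/\sigma$. For a control $\theta$, let $e_n=Y_n-U_n$ and $\delta Z_n=Z_n-\zeta_n$, so that $F(\theta)=\E e_N^2$. By \eqref{gen},
\begin{equation}\label{err}
\begin{gathered}
e_{n+1}=e_n+h\alpha_n+\delta Z_n\cdot\Delta W_n-\varepsilon_n,\\
\alpha_n=\mu(e_n-c_n)+\rho(c_n),\qquad \one\cdot\delta Z_n/\sigma=e_n-c_n+c_n^U .
\end{gathered}
\end{equation}

\begin{lemma}[Consistency and stability]\label{ref}
We have $U_0=u(0,\xi)+O(h)$ and $\sum_nh\,\E|c_n^U|^2\le Ch^2$. For every $\theta\in\mathcal A_N$,
\begin{equation}\label{stab}
\max_n\E e_n^2+\sum_nh\,\E c_n^2\le C\big(\E e_N^2+h^2\big).
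\end{equation}
Estimate \eqref{stab} remains true if $\varepsilon_n$ in \eqref{err} is replaced by any other square integrable, $\mathcal F_{t_{n+1}}$-measurable variable with the two orthogonality properties in \eqref{U}.
\end{lemma}

The proof is in Appendix~B. By Lemmas~\ref{HL} and~\ref{ref}, an asymptotically optimal sequence in either class satisfies
\begin{equation}\label{apriori}
\max_n\E e_n^2+\sum_nh\,\E c_n^2\le Ch,\qquad |\theta_{u_0}-u(0,\xi)|\le Ch^{1/2}.
\end{equation}

\begin{proposition}[The backward scheme has order one]\label{btz}
Under Assumption~\ref{ass}, the BTZ scheme
\[
\overline Y_N=g(X_N),\qquad \overline Z_n=h^{-1}\E_n[\overline Y_{n+1}\Delta W_n],\qquad \overline Y_n=\E_n\overline Y_{n+1}+hf(\overline Y_n,\overline Z_n)
\]
satisfies $|\overline Y_0-u(0,\xi)|\le Ch$.
\end{proposition}

\begin{proof}
The difference $\overline Y_n-U_n$ satisfies \eqref{err} with a different orthogonal increment, and it vanishes at $n=N$. Apply Lemma~\ref{ref}.
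\end{proof}

\subsection{The Bias as a Funding Cost}

Let $\nu$ be a constant, and let $(r_n)$ be adapted and bounded uniformly in $N$. Define
\begin{equation}\label{H}
H_0=1,\qquad H_{n+1}=H_n\Big(1+(\nu-r_n)h+\frac{r_n-\mu}{\sigma}\,\one\cdot\Delta W_n\Big).
\end{equation}
Then $e^{-\nu t_n}H_n$ approximates the state price density of a market with the single rate $r_n$.

\begin{lemma}[Duality]\label{dual}
For controls in $\mathcal A_N$ with $F(\theta)=O(h)$,
\[
\theta_{u_0}-u(0,\xi)=e^{-\nu T}\E[H_Ne_N]+\sum_nh\,e^{-\nu t_n}\E\big[H_n\big(r_nc_n-\rho(c_n)\big)\big]+O(h).
\]
\end{lemma}

\begin{proof}
By \eqref{err},
\begin{align*}
\E_n[H_{n+1}e_{n+1}]&=H_n\big\{(1+(\nu-r_n)h)(e_n+h\alpha_n)+h(r_n-\mu)(e_n-c_n+c_n^U)\big\}\\
&=e^{\nu h}H_n\big\{e_n-h(r_nc_n-\rho(c_n))+O\big(h|c^U_n|+h^2|e_n|+h^2|c_n|\big)\big\}.
\end{align*}
Multiply by $e^{-\nu t_{n+1}}$, take expectations and sum. Since $\|H_n\|_2\le C$, Lemma~\ref{ref} bounds the total remainder by $Ch$. Finally, $e_0=\theta_{u_0}-u(0,\xi)+O(h)$.
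\end{proof}

One rate is special, because for it $H$ is the value of a portfolio without cash. Set
\[
\lambda=R^b-R^l,\qquad v=\frac{\sigma^2}{d},\qquad r^*=\mu+v,\qquad k(c)=r^*c-\rho(c).
\]
For $r_n=r^*$ and $\nu=\mu+r^*$, the process $H$ is the equally weighted portfolio
\[
S_n=\prod_{j<n}\Big(1+\mu h+\frac\sigma d\,\one\cdot\Delta W_j\Big).
\]
Let $L_t=\exp(\frac\sigma d\one\cdot W_t-\frac12vt)$. Then $\max_n\|S_n-e^{\mu t_n}L_{t_n}\|_2\to0$. Under $\widetilde{\mathbb P}=L_T\,\mathbb P$, the process $\tW_t=W_t-\frac\sigma dt\one$ is a Brownian motion, and \eqref{scheme} reads
\begin{equation}\label{tilde}
X_{n+1}=X_n\odot\big((1+r^*h)\one+\sigma\Delta\tW_n\big),\qquad
Y_{n+1}=(1+r^*h)Y_n-hk(c_n)+Z_n\cdot\Delta\tW_n .
\end{equation}
We write $\beta_n=(1+r^*h)^{-n}$.

\begin{lemma}[Funding identity]\label{fund}
Every asymptotically optimal sequence, in $\mathcal M_N$ or in $\mathcal A_N$, satisfies $\E[S_Ne_N]=o(h^{1/2})$ and
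\begin{equation}\label{identity}
\theta_{u_0}-u(0,\xi)=\sum_nh\,\beta_{n+1}\tE\,k(c_n)+o(h^{1/2}).
\end{equation}
\end{lemma}

\begin{proof}
The control $(\theta_{u_0}+\epsilon,\;Z_n+\epsilon\frac\sigma dS_n\one)$ leaves every $c_n$ unchanged and generates exactly $Y_n+\epsilon S_n$. To remain in $\mathcal M_N$, replace $S_n$ in this control by
\[
\widehat S_n=e^{(\sigma^2-v)t_n/2}\prod_{i=1}^d|X_n^i/\xi_i|^{1/d}.
\]
The same expression with $\mathcal X_{t_n}$ in place of $X_n$ equals $e^{\mu t_n}L_{t_n}$. Strong convergence of the Euler scheme thus gives $\max_n\|\widehat S_n-S_n\|_2\to0$. By (A1) in Appendix~A, the new terminal value differs from $Y_N+\epsilon S_N$ by $|\epsilon|\,o(1)$ in $L^2$, uniformly in $\epsilon$. Comparing losses and using \eqref{apriori}, we get
\[
-\eta_N\le2\epsilon\,\E[S_Ne_N]+|\epsilon|\,o(h^{1/2})+C\epsilon^2 .
\]
The choices $\epsilon=\pm(\eta_N+h^2)^{1/2}$ give the first claim. Now apply Lemma~\ref{dual} with $H=S$. Replacing $e^{-\nu t_n}S_n$ by $\beta_{n+1}L_{t_n}$ costs $o(h^{1/2})$, again by \eqref{apriori}.
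\end{proof}

\subsection{Lower Bound for Networks of the Current State}

If $R^l<r^*<R^b$, then $k(c)>0$ for $c\ne0$. We must show that no function of $X_n$ can keep $c_n$ small. We test $c_n$ against the fluctuation of the realized covariance, which drives the hedging error but is asymptotically invisible in $X_n$.

Fix $s\in(0,T)$ and a bounded function $\psi$ with two bounded continuous derivatives. Put $m=\lfloor s/h\rfloor$ and
\begin{equation}\label{test}
\begin{gathered}
\gamma=\frac{\sigma^2|\Gamma|}{\sqrt2},\qquad A=-\frac{\Gamma}{\sqrt2\,|\Gamma|},\\
B=\frac1{\sqrt{sh}}\sum_{j<m}\big(\Delta\tW_j^{\mathrm T}A\,\Delta\tW_j-h\operatorname{Tr}A\big),\qquad \Psi=\psi(B)-\tE\psi(B).
\end{gathered}
\end{equation}
Since $2|A|^2=1$, under $\widetilde{\mathbb P}$ the variable $B$ converges in law to a standard normal variable $G$. Let $\varphi$ and $\Phi$ be the density and distribution function of $G$.

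\begin{lemma}[Realized covariance test]\label{testlem}
\

\begin{enumerate}
\item[(i)] For every $\theta\in\mathcal A_N$ and $n\le N$, we have $\beta_n\tE[Y_n\Psi]=-\sum_{j<n}h\beta_{j+1}\tE[k(c_j)\Psi]$.
\item[(ii)] $h^{-1/2}\beta_N\tE[g(X_N)\Psi]\to-\gamma\sqrt s\;\E[G\psi(G)]$.
\item[(iii)] For fixed $t\in(s,T)$ and $n=\lfloor t/h\rfloor$, we have $\|L_T\,\tE[\Psi\mid X_n]\|_2\to0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~C.

\begin{theorem}[Explicit bias]\label{thM}
Let Assumption~\ref{ass} hold, and suppose that $r^*=\mu+\sigma^2/d$ lies in $(R^l,R^b)$. If $\theta^N$ is asymptotically optimal in $\mathcal M_N$, then
\[
0<\kappa\le\liminf_{N\to\infty}\frac{\theta^N_{u_0}-u(0,\xi)}{\sqrt h}\le\limsup_{N\to\infty}\frac{\theta^N_{u_0}-u(0,\xi)}{\sqrt h}<\infty,
\]
where
\begin{equation}\label{kappa}
\kappa=(R^b-R^l)\;\varphi\Big(\Phi^{-1}\Big(\frac{r^*-R^l}{R^b-R^l}\Big)\Big)\,\frac{\sigma^2|\Gamma|}{\sqrt2}\int_0^Te^{-(r^*-R^l)(T-t)}\sqrt t\,dt .
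\end{equation}
\end{theorem}

\begin{proof}
The upper bound is \eqref{apriori}. Put $a=r^*-R^l$ and $b=R^b-r^*$, so that $k(c)=\max(ac,-bc)\ge0$. Let
\[
K_n=\sum_{j<n}h\beta_{j+1}\tE k(c_j).
\]
By Lemma~\ref{fund}, it suffices to prove $\liminf h^{-1/2}K_N\ge\kappa$.

Define $\widetilde U_n=\beta_n^{-1}\beta_N\tE[g(X_N)\mid\mathcal F_{t_n}]$ and $p_n=\one\cdot Z_n/\sigma-\widetilde U_n$. Both are functions of $X_n$, and
\[
c_n=Y_n-\widetilde U_n-p_n .
\]
By homogeneity, $U_n$ and $\widetilde U_n$ are the values at $x=X_n$ of $\E\,g\big(x\odot\prod_{n\le j<N}(\one+\sigma_h\Delta W_j)\big)$, with $\sigma_h=\sigma/(1+\mu h)$ and $\sigma_h=\sigma/(1+r^*h)$ respectively. Here the product is coordinatewise. Since $g$ is Lipschitz, (A1) gives $|U_n-\widetilde U_n|\le Ch|X_n|$. As $p_n=e_n-c_n+U_n-\widetilde U_n$, we obtain from \eqref{apriori} that
\begin{equation}\label{p}
\sum_nh\|p_n\|_2\le Ch^{1/2}.
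\end{equation}

Fix $0<s<t<T$ and let $n=\lfloor t/h\rfloor$. Choose $\psi$ with $\E\psi(G)=0$ and with values in a compact subset of $(-b,a)$. For large $N$ we have $-b\le\Psi\le a$, and hence $k(c_n)\ge c_n\Psi$. The three parts of Lemma~\ref{testlem} give, in order,
\[
\beta_n\tE[Y_n\Psi]\ge-aK_n,\qquad
-\beta_n\tE[\widetilde U_n\Psi]=\sqrt h\,\big(\gamma\sqrt s\,\E[G\psi(G)]+o(1)\big),\qquad
|\tE[p_n\Psi]|\le o(1)\|p_n\|_2 .
\]
Thus, for each fixed $\delta>0$, the nonnegative function
\[
J_N(t)=h^{-1/2}\big(\beta_n\tE k(c_n)+aK_n+\delta\|p_n\|_2\big),\qquad n=\lfloor t/h\rfloor,
\]
satisfies $\liminf J_N(t)\ge\gamma\sqrt s\,\E[G\psi(G)]$.

Put $z=\Phi^{-1}(a/\lambda)$. The step function $\psi_*=-b+\lambda1_{(z,\infty)}$ has $\E\psi_*(G)=0$ and $\E[G\psi_*(G)]=\lambda\varphi(z)$. It is a limit in Gaussian $L^2$ of admissible functions $\psi$, obtained by smoothing, centering and multiplying by a factor slightly below one. Letting $\psi\to\psi_*$ and $s\uparrow t$, we find
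\[
\liminf_{N\to\infty}J_N(t)\ge\gamma\lambda\varphi(z)\sqrt t\qquad(0<t<T).
\]
Let $K(t)$ be the linear interpolation of the nondecreasing sequence $K_n$. On $(t_n,t_{n+1})$,
\[
\beta_n\tE k(c_n)+aK_n\le(1+|r^*|h)\big(K'(t)+aK(t)\big).
\]
Moreover $\int_0^Te^{-a(T-t)}(K'+aK)\,dt=K_N$. Fatou's lemma and \eqref{p} now give
\[
\kappa\le\liminf_{N\to\infty}\int_0^Te^{-a(T-t)}J_N(t)\,dt\le\liminf_{N\to\infty}h^{-1/2}K_N+C\delta .
\]
Let $\delta\to0$.
\end{proof}

\begin{remark}
The linear dependence of \eqref{kappa} on the spread is of the right order. Since $0\le k(c)\le\lambda|c|$, identity \eqref{identity} bounds the upper limit by $C(R^b-R^l)$, with $C$ bounded when the rates and the drift stay bounded.
\end{remark}

\subsection{Lower Bound for General Adapted Controls}

A control that sees $Y_n$ can invest the whole portfolio in the assets and keep $c_n=0$. The preceding argument then fails. However, a control that does this is never asymptotically optimal. The squared loss penalizes a surplus as well as a deficit, and the spread gives the optimizer a way to dispose of a surplus.

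\begin{lemma}[Optimal controls use the bank account]\label{cash}
If $\theta^N$ is asymptotically optimal in $\mathcal A_N$, then
\[
\liminf_{N\to\infty} h^{-1/2}\sum_nh\,\E|c_n|>0.
\]
\end{lemma}

When $r^*\notin(R^l,R^b)$, the function $k$ no longer controls $|c|$. We then use a different process $H$. Away from $c_n=0$, it is built from the rate \emph{opposite} to the one that applies to the portfolio: $R^b$ when the portfolio lends, and $R^l$ when it borrows.

\begin{lemma}[Exchanging the two rates]\label{swap}
Suppose $r^*\notin(R^l,R^b)$. Put $\Lambda=(r^*-R^l)(r^*-R^b)/v$ and $\nu=\mu+r^*-\Lambda$. For every $\theta\in\mathcal A_N$ and $\epsilon>0$, there are adapted rates $r_n\in[R^l,R^b]$ such that the process $H$ in \eqref{H} has the following properties.
\begin{enumerate}
\item[(i)] The process $Y_n+\epsilon H_n$ is generated by a control in $\mathcal A_N$.
\item[(ii)] $\big|\,r_nc_n-\rho(c_n)-\lambda|c_n|\,\big|\le C\epsilon|H_n|$, with $C$ depending only on the data.
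\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~D.

\begin{theorem}[Bias for every drift]\label{thA}
Let Assumption~\ref{ass} hold, with any $\mu\in\R$. If $\theta^N$ is asymptotically optimal in $\mathcal A_N$, then
\[
0<\liminf_{N\to\infty}\frac{\theta^N_{u_0}-u(0,\xi)}{\sqrt h}\le\limsup_{N\to\infty}\frac{\theta^N_{u_0}-u(0,\xi)}{\sqrt h}<\infty .
\]
\end{theorem}

\begin{proof}
The upper bound is \eqref{apriori}. We first show that, for a constant $C_1>0$ and a process $H$ of the form \eqref{H},
\begin{equation}\label{weighted}
\theta_{u_0}-u(0,\xi)\ge C_1\sum_nh\,\E[H_n^+|c_n|]-o(h^{1/2}).
\end{equation}
By (A3) and \eqref{apriori}, the negative part of $H_n$ contributes only $o(h^{1/2})$ to the sum in Lemma~\ref{dual}. If $r^*\in(R^l,R^b)$, take $H=S$. Then \eqref{weighted} follows from Lemmas~\ref{dual} and~\ref{fund}, because $k(c)\ge\min(r^*-R^l,R^b-r^*)|c|$.

Otherwise apply Lemma~\ref{swap} with $\epsilon=(\eta_N+h^2)^{1/2}=o(h^{1/2})$. Part (i) gives
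\[
-\eta_N\le2\epsilon\,\E[H_Ne_N]+\epsilon^2\E H_N^2,
\]
so $\E[H_Ne_N]\ge-C\epsilon$. Lemma~\ref{dual} and part (ii) yield \eqref{weighted}.

For $0<\delta<1$, the Cauchy--Schwarz inequality, \eqref{apriori} and (A3) give
\[
\sum_nh\,\E[H_n^+|c_n|]\ge\delta\sum_nh\,\E\big[|c_n|1_{\{H_n\ge\delta\}}\big]
\ge\delta\Big\{\sum_nh\,\E|c_n|-C\sqrt h\Big(\frac1{\log(1/\delta)}+o(1)\Big)^{1/2}\Big\}.
\]
By Lemma~\ref{cash}, for a small fixed $\delta$ the right side is at least a positive multiple of $\sqrt h$.
\end{proof}

\begin{remark}
A diagonal argument gives a uniform form of each theorem. Under its hypotheses there is $\delta>0$ such that, for all large $N$, every control in the class whose loss is within $\delta h$ of the infimum overprices by at least $\delta\sqrt h$. The tolerance cannot be an arbitrary multiple of $h$. Indeed, resetting $\theta_{u_0}$ to the true price in an asymptotically optimal control leaves the loss $O(h)$, by (A1) and \eqref{apriori}.
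\end{remark}

\section{An Example in the 100-Dimensional Market}\label{s4}

The pricing experiments in \cite{EHJ,ZYXL} use
\[
d=100,\quad T=\tfrac12,\quad\sigma=0.2,\quad R^l=0.04,\quad R^b=0.06,\quad\xi=100\cdot\one,\quad\mu=0.06 .
\]
Take the exchange option $g(x)=(x_1-x_2)^+$. Margrabe's formula gives
\[
u(0,\xi)=100\,(2\Phi(0.1)-1)\approx7.966,\qquad |\Gamma|=1000\,\varphi(0.1)\approx396.95 .
\]
Theorem~\ref{thA} applies with exactly these parameters.

The drift $\mu$ cancels from \eqref{pde} and affects only the scheme. Theorem~\ref{thM} applies to the same PDE for $0.0396<\mu<0.0596$, an interval that just misses $0.06$. For $\mu=0.05$ we have $r^*=0.0504$, and \eqref{kappa} gives
\[
\kappa\ge0.02\times0.398\times11.22\times e^{-0.0052}\times0.2357>0.02 .
\]
For large $N$, the relative error of the Deep BSDE price therefore exceeds $2.5\times10^{-3}\sqrt h$, however wide the networks are, provided they are trained to asymptotic optimality.

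\begin{remark}
Multiplying $\xi$ by a positive constant multiplies both $u(0,\xi)$ and $\kappa$ by that constant. A large price therefore does not by itself make the relative time discretization error negligible, contrary to the interpretation in \cite[Remark~2]{ZYXL}.
\end{remark}

\section{Conclusion}\label{s5}

For Lipschitz generators, the order $1/2$ is optimal for the Deep BSDE method even when only $u(0,\xi)$ is wanted. It is attained on the pricing equation with two interest rates, for homogeneous Lipschitz payoffs with nonzero initial gamma. The backward scheme has order one on the same problems, so the lost half order is due to the forward formulation with a terminal squared loss.

We have not proved that the normalized bias converges. For networks that depend only on $X_n$, we have not treated drifts with $\mu+\sigma^2/d\notin(R^l,R^b)$. The call spread tested in \cite{ZYXL} is not homogeneous, and we make no claim about its order.

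\appendix
\section*{Appendix A: Standard Estimates}

\textbf{(A1) Forward stability.} Let $x_n$ be adapted, with $x_{n+1}=x_n+hb_n+m_n$ and $\E_nm_n=0$. If $\E b_n^2+h^{-1}\E m_n^2\le C(\E x_n^2+q_n)$ with $q_n\ge0$, then
\[
\max_n\E x_n^2\le C\Big(\E x_0^2+\sum_nhq_n\Big).
\]
This follows from $\E x_{n+1}^2\le(1+h)(\E x_n^2+\E m_n^2)+(h+h^2)\E b_n^2$ and Gronwall's inequality. In particular, the solution of \eqref{scheme} is Lipschitz in mean square, uniformly in $N$, with respect to its initial value, its control and any added drift.

\medskip\noindent
\textbf{(A2) Euler products.} Let $H_n=\prod_{j<n}(1+x_j)$, where $x_j=a_jh+\varsigma_j\cdot\Delta W_j$ has adapted, uniformly bounded coefficients. For even $p$ we have $\E_j(1+x_j)^p\le1+C_ph$, so all moments of $H_n$ are bounded uniformly. For constant coefficients, $H_n$ is the Euler approximation of a geometric Brownian motion. It converges to that process in every $L^p$, uniformly in $n$.

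\medskip\noindent
\textbf{(A3) Positivity.} For the same products and $0<\delta<1$,
\[
\max_n\|H_n^-\|_2\to0,\qquad \max_n\mathbb P(H_n<\delta)\le\frac{C}{\log(1/\delta)}+o(1).
\]
To see this, let $\Omega_N=\{\max_j|\Delta W_j|\le h^{1/4}\}$. Its complement has probability $O(h^p)$ for every $p$. On $\Omega_N$ we have $|x_j|\le\frac12$, so $H_n>0$ and $\log H_n\ge\sum_{j<n}(x_j-x_j^2)$. The last sum is bounded in $L^1$. The two claims follow from H\"older's and Markov's inequalities.

\section*{Appendix B: Proof of Consistency and Stability}

We first separate the Euler product into the terminal value of $W$ and an independent bridge. Put
\[
\omega_j=\Delta W_j-\frac{W_T}{N},\qquad Q^i=\sum_{j<N}(\omega_j^i)^2-(T-h).
\]
The family $\omega$ is independent of $W_T$. Each $Q^i/h$ is a centered chi-squared variable with $N-1$ degrees of freedom. Thus $\E Q=0$, $\|Q\|_p=O(h^{1/2})$ for every $p$, and $Q^i\ge-T$.

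\begin{lemma}\label{bridge}
Let $\sigma_h=\sigma+O(h)$ be deterministic, and put $P^i=\prod_{j<N}(1+\sigma_h\Delta W_j^i)$. Then
\[
\|g(\xi\odot P)-g^*\|_2\le Ch,\qquad\text{where}\quad g^*=g\big(\xi\odot\mathcal E_T\odot e^{-\sigma^2Q/2}\big).
\]
Moreover, with $V(\ell)=u(0,\xi\odot e^\ell)$,
\begin{equation}\label{cond}
\E[g^*\mid\omega]=V(0)-\frac{\sigma^2}2\,\nabla V(0)\cdot Q+O(h)\quad\text{in }L^2 .
\end{equation}
\end{lemma}

\begin{proof}
On $\Omega_N$,
\[
\log P^i=\sigma_hW_T^i-\frac{\sigma_h^2}2\sum_j(\Delta W_j^i)^2+\frac{\sigma_h^3}3\sum_j(\Delta W_j^i)^3+O\Big(\sum_j(\Delta W_j^i)^4\Big).
\]
The last two sums are $O(h)$ in every $L^p$; for the cubes we use that they are independent and centered. Also $\sum_j(\Delta W^i_j)^2=T+Q^i-h+(W_T^i)^2/N$. Hence, on $\Omega_N$, $\log P^i$ differs from $\log\mathcal E_T^i-\sigma^2Q^i/2$ by $O(h)$ in $L^4$. Now use $|e^x-e^y|\le|x-y|(e^x+e^y)$, the moment bounds in (A2), the bound on $\mathbb P(\Omega_N^c)$ and the Lipschitz property of $g$. This proves the first claim.

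By independence, $\E[g^*\mid\omega]=V(-\sigma^2Q/2)$. The function $V$ is a Gaussian convolution, and $|g(x)|\le C|x|$. So the second derivatives of $V$ are bounded on $\{\ell:\max_i\ell_i\le\sigma^2T/2\}$. Taylor's formula gives \eqref{cond}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{ref}]
By homogeneity, $U_0=\E g(\xi\odot P)$ with $\sigma_h=\sigma/(1+\mu h)$. Lemma~\ref{bridge} and $\E Q=0$ give $U_0=u(0,\xi)+O(h)$.

Next consider \eqref{scheme} with the linear generator $-\mu y$. For every control, \eqref{U} gives
\[
Y_N-g(X_N)=(1+\mu h)^N(Y_0-U_0)+\sum_n(1+\mu h)^{N-n-1}\big(\delta Z_n\cdot\Delta W_n-\varepsilon_n\big).
\]
All the terms are orthogonal, so the loss is at least $C^{-1}\sum_n\E\varepsilon_n^2$. Lemma~\ref{HL} therefore implies
\begin{equation}\label{eps}
\sum_n\E\varepsilon_n^2\le Ch .
\end{equation}

Given $\mathcal F_{t_n}$, we can write $U_{n+1}=\Upsilon(w)$, where $w=(1+\mu h)\one+\sigma\Delta W_n$ and $\Upsilon$ is Lipschitz and positively homogeneous. Let $p$ be the Gaussian density of $w$. Then
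\[
\int\Upsilon(w)\,s^{-d}p(w/s)\,dw=s\int\Upsilon(w)\,p(w)\,dw\qquad(s>0).
\]
Differentiating at $s=1$ gives
\[
\E_n\Big[U_{n+1}\Big(\frac{(1+\mu h)\,\one\cdot\Delta W_n}{\sigma h}+\frac{|\Delta W_n|^2}h-d\Big)\Big]=(1+\mu h)U_n .
\]
The variable $|\Delta W_n|^2/h-d$ is orthogonal to $1$ and to $\Delta W_n$, and has variance $2d$. Consequently
\[
(1+\mu h)c_n^U=\E_n\Big[\varepsilon_n\Big(\frac{|\Delta W_n|^2}h-d\Big)\Big],\qquad |c_n^U|^2\le C\,\E_n\varepsilon_n^2 .
\]
Together with \eqref{eps}, this proves $\sum_nh\,\E|c_n^U|^2\le Ch^2$.

Finally, \eqref{err} shows that $|c_n|+|\alpha_n|\le C(|e_n|+|\delta Z_n|+|c_n^U|)$. Orthogonality and Young's inequality give
\[
\E e_{n+1}^2\ge\E e_n^2+2h\,\E[e_n\alpha_n]+h\,\E|\delta Z_n|^2
\ge(1-Ch)\E e_n^2+\frac h2\E|\delta Z_n|^2-h\,\E|c_n^U|^2 .
\]
Gronwall's inequality, run backward from $n=N$, bounds $\max_n\E e_n^2$ by $C(\E e_N^2+h^2)$. Summation over $n$ gives the same bound for $\sum_nh\,\E|\delta Z_n|^2$, and hence for $\sum_nh\,\E c_n^2$. This step used only the orthogonality properties of the increment $\varepsilon_n$ in \eqref{err}.
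\end{proof}

\section*{Appendix C: Proof of the Realized Covariance Test}

\begin{proof}[Proof of Lemma~\ref{testlem}(i)]
By \eqref{tilde},
\[
\beta_nY_n=Y_0+\sum_{j<n}\beta_{j+1}\big(-hk(c_j)+Z_j\cdot\Delta\tW_j\big).
\]
We have $\tE\Psi=0$. Given $\mathcal F_{t_j}$ and the increments after $t_{j+1}$, the variable $\Psi$ is an even function of $\Delta\tW_j$. Hence $\tE[\Psi\,Z_j\cdot\Delta\tW_j]=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{testlem}(ii)]
By \eqref{tilde} and homogeneity, $\beta_Ng(X_N)=g(\xi\odot P)$, where $P$ is built from $\tW$ with $\sigma_h=\sigma/(1+r^*h)$. The claim involves only the law of $\tW$ under $\widetilde{\mathbb P}$, so we drop the tildes in this proof. By Lemma~\ref{bridge}, it suffices to find the limit of $h^{-1/2}\Cov(g^*,\psi(B))$.

Substituting $\Delta W_j=\omega_j+W_T/N$ in \eqref{test} gives
\[
B=B^0+\sqrt{h/s}\;\Theta,\qquad
\Theta=\frac2T\,W_T^{\mathrm T}A\sum_{j<m}\omega_j+\frac{t_m}{T^2}\,W_T^{\mathrm T}AW_T .
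\]
Here $B^0$ is an even function of $\omega$, and $\Theta$ is bounded in every $L^p$. By Taylor's formula,
\begin{equation}\label{split}
h^{-1/2}\Cov(g^*,\psi(B))=h^{-1/2}\Cov(g^*,\psi(B^0))+s^{-1/2}\Cov(g^*,\psi'(B^0)\Theta)+O(h^{1/2}).
\end{equation}

For the first term, use \eqref{cond}. The pair $(h^{-1/2}Q^i,B^0)$ differs by $O(h^{1/2})$ in $L^2$ from
\[
\Big(h^{-1/2}\sum_{j<N}\big((\Delta W_j^i)^2-h\big),\;B\Big).
\]
By the central limit theorem, this converges in law to a centered Gaussian pair with covariance $2A_{ii}\sqrt s$. Its second moments are bounded. Gaussian integration by parts therefore gives $h^{-1/2}\E[Q^i\psi(B^0)]\to2A_{ii}\sqrt s\,\E\psi'(G)$. The first term of \eqref{split} tends to
\[
-\sigma^2\sqrt s\;\E\psi'(G)\sum_iA_{ii}\,\partial_iV(0).
\]

In the second term we may replace $g^*$ by $g(\xi\odot\mathcal E_T)$, at a cost $O(h^{1/2})$. The symmetry $\omega\mapsto-\omega$ gives
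\[
\E[\psi'(B^0)\Theta\mid W_T]=\E\psi'(B^0)\,\frac{t_m}{T^2}\,W_T^{\mathrm T}AW_T .
\]
Differentiating the Gaussian density twice gives $\Cov\big(g(\xi\odot\mathcal E_T),W_T^iW_T^j\big)=\sigma^2T^2\partial_{ij}V(0)$. The second term of \eqref{split} thus tends to
\[
\sigma^2\sqrt s\;\E\psi'(G)\sum_{i,j}A_{ij}\,\partial_{ij}V(0).
\]
Now $\partial_{ij}V(0)=\Gamma_{ij}+\delta_{ij}\partial_iV(0)$. The two limits add up to
\[
\sigma^2\sqrt s\;\E\psi'(G)\sum_{i,j}A_{ij}\Gamma_{ij}=-\gamma\sqrt s\;\E[G\psi(G)].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{testlem}(iii)]
Write $\tE[\Psi\mid X_n]=q_N(X_n)$, with $q_N$ Borel and $|q_N|\le2\sup|\psi|$. Since $\Psi$ is $\mathcal F_{t_m}$-measurable,
\[
\tE\,q_N(X_n)^2=\tE[\Psi\,w_N(X_m)],\qquad
w_N(x)=\tE\,q_N\Big(x\odot\prod_{m\le j<n}\big((1+r^*h)\one+\sigma\Delta\tW_j\big)\Big).
\]
Let $M=n-m$ and $|\ell|\le1$. Replacing $x$ by $x\odot e^\ell$ has the same effect as multiplying each of the $M$ Gaussian factors in coordinate $i$ by $\tau_i=e^{\ell_i/M}$. The relative entropy of such a factor with respect to the original one is
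\[
\frac{\tau_i^2-1}{2}-\log\tau_i+\frac{(\tau_i-1)^2(1+r^*h)^2}{2\sigma^2h}\le\frac{C\ell_i^2}{M^2h}.
\]
The total relative entropy is at most $C|\ell|^2/(Mh)$, and $Mh\to t-s>0$. Pinsker's inequality gives
\[
|w_N(x\odot e^\ell)-w_N(x)|\le C|\ell|,
\]
with $C$ depending also on $t-s$ and $\psi$. So the functions $w_N$ are uniformly bounded and locally equicontinuous on $(0,\infty)^d$. Every subsequence has a further subsequence that converges there locally uniformly, to a bounded continuous function $w$.

The variable $X_m$ converges in probability to $\mathcal X_s\in(0,\infty)^d$, which is a continuous function of $\tW_s$. The pair $(\tW_s,B)$ converges in law to a Gaussian pair. Its components are independent, because odd Gaussian moments vanish. Along the further subsequence we thus have
\[
\tE[\Psi\,w_N(X_m)]=\tE[\Psi\,w(\mathcal X_s)]+o(1)\to0 .
\]
Hence $q_N(X_n)\to0$ in probability along the full sequence, under $\widetilde{\mathbb P}$ and under the equivalent measure $\mathbb P$. Dominated convergence finishes the proof.
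\end{proof}

\section*{Appendix D: Proofs for General Adapted Controls}

\begin{proof}[Proof of Lemma~\ref{cash}]
Suppose that, along a subsequence,
\begin{equation}\label{small}
\sum_nh\,\E|c_n|=o(h^{1/2}).
\end{equation}
For every $M>0$ we have $\tE|c_n|\le M\,\E|c_n|+\|L_T1_{\{L_T>M\}}\|_2\|c_n\|_2$. By \eqref{apriori}, relation \eqref{small} therefore also holds with $\tE$ in place of $\E$.

Take $s=T/2$ and $\psi=\frac12\tanh$ in \eqref{test}, so that $|\Psi|\le1$. Parts (i) and (ii) of Lemma~\ref{testlem} give
\[
h^{-1/2}\beta_N\tE[e_N\Psi]\to\gamma\sqrt s\,\E[G\psi(G)]>0 .
\]
Recall that $S_N\to e^{\mu T}L_T$ in $L^2$, and that $\E[S_Ne_N]=o(h^{1/2})$ by Lemma~\ref{fund}. It follows that
\begin{equation}\label{corr}
h^{-1/2}\,\E[e_N(1+\Psi)S_N]\to C_2>0 .
\end{equation}

We construct two portfolios whose sum is close to a negative multiple of $(1+\Psi)S_N$. Let
\[
\chi_n=(1+\Psi)\,e^{\mu t_n}L_{t_n}1_{\{n\ge m\}} .
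\]
This process is adapted, nonnegative and bounded in every $L^p$. Let $D^\pm$ solve the $Y$-recursion in \eqref{scheme} with $D_0^\pm=0$ and control $Z_n^\pm=\frac\sigma d(D_n^\pm\mp\chi_n)\one$. Its cash position is $\pm\chi_n$, and $\|D_N^\pm\|_2\le C$ by (A1). Since $\rho(\chi)+\rho(-\chi)=-\lambda\chi$ for $\chi\ge0$, the sum $\Sigma=D^++D^-$ satisfies
\[
\Sigma_{n+1}=\Sigma_n\Big(1+\mu h+\frac\sigma d\,\one\cdot\Delta W_n\Big)-\lambda h\chi_n,\qquad\Sigma_m=0 .
\]
For $n\ge m$, the process $\Sigma_n+\lambda(t_n-t_m)(1+\Psi)S_n$ starts from zero. It satisfies the same linear recursion with the forcing term $\lambda h(1+\Psi)(S_{n+1}-e^{\mu t_n}L_{t_n})$. This term is $o(h)$ in $L^2$, uniformly in $n$. By (A1),
\begin{equation}\label{sum}
\Big\|D_N^++D_N^-+\frac{\lambda T}2(1+\Psi)S_N\Big\|_2\to0 .
\end{equation}

Fix $\tau>0$, put $\epsilon=\tau\sqrt h$, and consider the controls $\theta^\pm=(\theta_{u_0},Z+\epsilon Z^\pm)\in\mathcal A_N$. The process $Y+\epsilon D^\pm$ satisfies the recursion for $\theta^\pm$ up to a drift of size
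\[
\big|\rho(c_n\pm\epsilon\chi_n)-\rho(c_n)-\rho(\pm\epsilon\chi_n)\big|\le\lambda\min(|c_n|,\epsilon\chi_n).
\]
By the Cauchy--Schwarz inequality and \eqref{small},
\[
\sum_nh\,\E\min(|c_n|,\epsilon\chi_n)^2\le\Big(\sum_nh\,\E|c_n|\Big)^{1/2}\Big(\epsilon^3\sum_nh\,\E\chi_n^3\Big)^{1/2}=o(h).
\]
By (A1), the terminal value generated by $\theta^\pm$ is $Y_N+\epsilon D_N^\pm+o(h^{1/2})$ in $L^2$. From \eqref{apriori}, \eqref{corr} and \eqref{sum} we conclude that
\[
F(\theta^+)+F(\theta^-)-2F(\theta)\le\big(-\lambda TC_2\tau+C\tau^2+o(1)\big)h ,
\]
with $C$ independent of $\tau$. For small fixed $\tau$, the right side is eventually below a negative multiple of $h$. The left side is at least $-2\eta_N=o(h)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{swap}]
We choose the rates recursively. Given $H_n$, put $c=c_n$ and $D=\epsilon H_n$. We look for $r\in[R^l,R^b]$ such that
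\begin{equation}\label{root}
k\Big(c+\frac{r^*-r}{v}\,D\Big)-k(c)=\Lambda D .
\end{equation}
If $D=0$, every $r$ works. Let $D\ne0$. All difference quotients of $k$ lie in $[r^*-R^b,\,r^*-R^l]$. Subtract the right side of \eqref{root} from the left side and divide by $D$. At $r=R^l$ and at $r=R^b$ we obtain, respectively,
\[
\frac{r^*-R^l}{v}\big(k_1-(r^*-R^b)\big)\qquad\text{and}\qquad\frac{r^*-R^b}{v}\big(k_2-(r^*-R^l)\big),
\]
for some $k_1,k_2$ in that interval. Since $(r^*-R^l)(r^*-R^b)\ge0$, the product of these two numbers is nonpositive. So \eqref{root} has a solution by the intermediate value theorem.

Let $C_0=\max(|r^*-R^l|,|r^*-R^b|)/v$. We choose $r_n$ measurably as follows.
\begin{itemize}
\item If $c>C_0|D|$, then $k$ has slope $r^*-R^l$ between the two arguments in \eqref{root}. Hence $r_n=R^b$ is a solution.
\item If $c<-C_0|D|$, then the slope is $r^*-R^b$. Hence $r_n=R^l$ is a solution.
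\item Otherwise let $r_n$ be the smallest solution in $[R^l,R^b]$.
\end{itemize}
In the first two cases $r_nc-\rho(c)=\lambda|c|$. In the third, $0\le r_nc-\rho(c)\le\lambda|c|\le\lambda C_0|D|$. This proves (ii).

For (i), start from $Y_0'=Y_0+\epsilon$ and use the square integrable control
\[
Z_n'=Z_n+\frac{r_n-\mu}{\sigma}\,\epsilon H_n\one .
\]
Suppose that $Y_n'=Y_n+D$, where $D=\epsilon H_n$. The new cash position is
\[
c_n+D-\frac{r_n-\mu}{v}D=c_n+\frac{r^*-r_n}{v}D .
\]
Using \eqref{tilde}, \eqref{root} and $\one\cdot\Delta\tW_n=\one\cdot\Delta W_n-\sigma h$, we get
\begin{align*}
Y_{n+1}'-Y_{n+1}&=D\Big(1+(r^*-\Lambda)h+\frac{r_n-\mu}\sigma\,\one\cdot\Delta\tW_n\Big)\\
&=D\Big(1+(\nu-r_n)h+\frac{r_n-\mu}\sigma\,\one\cdot\Delta W_n\Big)=\epsilon H_{n+1}.
\end{align*}
Induction on $n$ completes the proof.
\end{proof}

\end{document}
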